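# The Price of a Single Pass for Minimizing Total Completion Time on Parallel Machines Subject to Varying Processing Capacity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fu, Huo and Zhao showed that two passes over a stream of $n$ jobs suffice to write a $(1+\epsilon)$-approximate schedule for total completion time on $m$ machines whose capacities vary within $[\alpha_0,1]$. We determine what is lost with one pass, when at most $s$ jobs may remain undecided at a time. If start times must be written, the best ratio is $\Theta(\alpha_0^{-1}\log(\alpha_0n/s))$, provided that $s\ge 2m$ and $n\ge 2s/\alpha_0$. If only the machine of each job must be written, the best ratio is $\Theta(\sqrt{m/\alpha_0})$, provided that $2\le m\le\alpha_0^{-1/3}$, $s\ge4m/\alpha_0$ and $n\ge8s/\alpha_0^2$. Both lower bounds also hold for randomized algorithms that have $s$ bits of memory and may leave any number of jobs undecided.

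## 1. Introduction

In 1980, Baker and Nuttle [1] examined sequencing on a resource whose availability changes with time. In 2016, Hall, Leung and Li [2] arrived at a similar model from multitasking, where routine duties take away part of a team's capacity during known periods.

In 2022, Fu, Huo and Zhao [3] brought total completion time on such machines into the data stream model. When $m$, $\epsilon$ and the minimum capacity $\alpha_0$ are fixed, their scheme uses polylogarithmic space. It estimates the optimum in one pass, and it writes a $(1+\epsilon)$-approximate schedule in a second pass.

A stream often cannot be replayed, so we ask how well one can do without the second pass. In their scheme, $\alpha_0$ affects only the space and the running time. We show that with one pass it enters the approximation ratio. This remains true if the algorithm only has to route the jobs and the machines sequence them afterwards.

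### 1.1. Problem Definition

There are $n$ jobs with positive integer sizes $p_1,\dots,p_n$, to be processed without preemption on machines $M_1,\dots,M_m$. The capacity of each machine is a piecewise constant function of time with values in $[\alpha_0,1]$. We write $\kappa=1/\alpha_0$ and let $\sigma^*$ be the minimum total completion time.

Let $A_i(t)$ be the work that $M_i$ can do by time $t$, and let $F_i=A_i^{-1}$. Then
$$y\le F_i(x+y)-F_i(x)\le\kappa y\qquad(x,y\ge0).\tag{1}$$
We describe schedules by *positions* on the work axis: a job occupying $[x,x+p_j)$ on $M_i$ completes at time $F_i(x+p_j)$. The *volume* of a set of jobs is their total size. The *class* of job $j$ is $\lceil\log p_j\rceil$. Logarithms are binary, and hidden constants are absolute.

A one-pass algorithm knows $n$ and the capacities, and it reads the sizes in order. It writes one irrevocable *record* per job to a write-only output, at any time it chooses. We distinguish two kinds of output.

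- A **scheduler** records the job's index, machine and starting position.
- A **dispatcher** records only the index and the machine. Each machine then runs its jobs in shortest processing time (SPT) order, which is optimal for the given assignment.

We also distinguish two limits on memory. Each applies whenever the algorithm has finished handling the job just read.

- An **$s$-buffer** algorithm has at most $s$ jobs that have been read but not recorded. Its memory is otherwise unlimited.
- An **$s$-bit** algorithm is in one of at most $2^s$ states. It has free access to the capacities, its random bits and the index of the current job. Any number of jobs may be unrecorded.

A run *succeeds* if its output is feasible and costs at most $R\sigma^*$. An algorithm has *ratio* $R$ if it succeeds with probability at least $9/10$ on every input, for all admissible capacities. By Markov's inequality, our lower bounds also apply to always feasible algorithms with a guarantee in expectation.

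Let $p_{(1)}\ge p_{(2)}\ge\cdots$ be the sorted sizes. The classical formula for the optimum at full capacity [4] gives
$$\sigma^*\ge\sum_{l}\lceil l/m\rceil\,p_{(l)}.\tag{2}$$

### 1.2. Literature Review

Streaming algorithms for packing and scheduling have mainly estimated the optimal value. Cormode and Veselý [5] did so for bin packing and vector scheduling. Fu, Huo and Zhao treated makespan under varying capacity in [6], again with a second pass for the schedule. Write-only output streams have been studied for graph problems [7].

The closest earlier work is by Fiat and Woeginger [8]. They considered one machine of constant capacity, with each job given its time slot immediately and with $n$ unknown. For sufficiently smooth nondecreasing $f$, they proved that ratio $O(f(n))$ is achievable exactly when $\sum_n1/(nf(n))$ converges. Thus an essentially logarithmic loss was known for immediate decisions at $\alpha_0=1$. Batches of ever shorter jobs, and idle room reserved for them, are the natural tools in that model, and we claim no novelty for them.

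For dispatching, a greedy rule is 4-competitive on unrelated machines of constant speed [9]. Our lower bound for dispatchers is therefore caused by variation in time, and not merely by differences between machines.

We borrow several other ideas. Keeping the largest jobs in a buffer comes from semi-online makespan scheduling [10, 11]. Dispatching by loads restricted to size classes is due to Avrahami and Azar [12]. The passage from varying speed to a cost function on the work axis is used by Megow and Verschae [13], and lower bounds that treat jobs as a fluid go back to [14].

### 1.3. New Contribution

To our knowledge, these are the first lower bounds on one-pass output for the problem of [3].

1. For $m\le s\le n$, every $s$-bit or $s$-buffer scheduler has ratio $\Omega(\alpha_0^{-1}\log(1+\alpha_0n/s))$ (Theorem 3). So for fixed $m$ and $\alpha_0$, any constant ratio needs $\Omega(n)$ bits. A deterministic $s$-buffer scheduler matches the bound when $s\ge2m$ and $n\ge2s/\alpha_0$ (Theorem 6).
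2. For $2\le m\le s$ and $n\ge8s/\alpha_0^2$, every $s$-bit or $s$-buffer dispatcher has ratio $\Omega(\min\{\sqrt{m/\alpha_0},\alpha_0^{-2/3}\})$ (Theorem 10). A deterministic dispatcher that buffers at most $4m/\alpha_0$ jobs has ratio $O(\sqrt{m/\alpha_0})$ (Theorem 13). These bounds match for $m\le\alpha_0^{-1/3}$.

## 2. Tight Bounds for One-Pass Schedulers

Both lower bounds in this paper follow the same plan. The stream consists of *phases*, each an independent random arrangement of jobs of two sizes. The instance $I_k$ consists of phases $1,\dots,k$, followed by unit jobs up to length $n$. We run the algorithm on all the $I_k$ with the same random bits and the same arrangements.

The record of a job of phase $k$ is *prompt* if it has been written when the algorithm finishes handling the last job of that phase. Otherwise it is *delayed*. We use two observations.

- **(P1)** The prompt records of phase $k$ are the same on all $I_l$ with $l\ge k$.
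- **(P2)** Fix the random bits of an $s$-bit algorithm. Its output on $I_k$ after phase $k$ is one of at most $2^s$ lists, one for each state. This family of lists does not depend on the arrangement of phase $k$.

### 2.1. The Lower Bound

Let $m\le s$, and let $V\ge12$ be an integer with $n\ge19200\,V4^V\kappa s$. Choose a multiple $s'\in[s,2s)$ of $m$ and a power of two $K\in[\kappa,2\kappa)$. Put
$$n_k=\begin{cases}30s'2^k,&1\le k\le V,\\30s'K2^k,&V<k\le2V,\end{cases}\qquad D=n^2n_{2V}.$$

Every machine has capacity $1$ until time $(V+1)D$ and capacity $\alpha_0$ afterwards. Phase $k$ has $80Vn_k$ jobs. A uniformly random set of $n_k$ of them are *long*, with size $q_k=mD/n_k$, and the others are unit jobs. The $2V$ phases together have at most $160Vn_{2V}\le n$ jobs, and all sizes are integers at most $n^3$.

The long jobs of each phase have volume $mD$, so only about half of the phases fit into the fast period. The jump by $K$ makes this overflow cheap for an offline schedule.

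**Lemma 1.** For every $k\le 2V$, $\sigma^*(I_k)\le7n_kD$.

*Proof.* Put the unit jobs first on $M_1$, at cost at most $n^2\le D$. Then run the long jobs of phases $k,k-1,\dots,1$, spreading each phase evenly over the machines. Phase $k-l$ ends by position $(l+2)D$.

If $l<V$, this position lies in the fast period, and $n_{k-l}\le2^{-l}n_k$. If $l\ge V$, then $k-l\le V<k$. In that case $n_{k-l}\le2^{-l}n_k/\kappa$, and the position is reached by time $\kappa(l+2)D$. In both cases the phase costs at most $(l+2)2^{-l}n_kD$. These bounds sum to at most $6n_kD$. ∎

Let $t^*=\kappa VD/4$. Since $V\ge12$,
$$A_i(t^*)\le(V+1)D+VD/4\le\tfrac43VD.\tag{3}$$
The next lemma shows that postponing records does not help, because the algorithm forgets which jobs are long.

**Lemma 2.** For each $k$ and each $s$-bit or $s$-buffer scheduler, the following holds with probability at least $19/20$. If the output on $I_k$ is feasible, then at most $n_k/10$ long jobs of phase $k$ have delayed records and complete by time $t^*$.

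*Proof.* Let $b=n_k/10$, an integer at least $6s$. An $s$-buffer algorithm delays at most $s$ records, so consider an $s$-bit algorithm and fix its random bits.

Take one of the lists in (P2). Call a record $(j,i,x)$ in it *roomy* if $x+q_k\le A_i(t^*)$ and no other record of the list starts in $[x,x+q_k)$ on $M_i$. Let $U$ be the set of indices in phase $k$ with a roomy record. The intervals of roomy records on one machine are disjoint, so (3) gives $|U|\le\frac43Vn_k$.

The set $U$ does not depend on the arrangement. Hence it contains $b$ or more long jobs with probability at most
$$\binom{|U|}{b}(80V)^{-b}\le\Big(\frac{e|U|}{80Vb}\Big)^b\le(e/6)^b\le2^{-6s}.$$
By the union bound, with probability at least $1-2^{-5s}\ge19/20$ this happens for none of the lists. In a feasible output, every delayed long job of phase $k$ that completes by $t^*$ has a roomy record. ∎

Lemmas 1 and 2 together yield the lower bound.

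**Theorem 3.** Let $m\le s\le n$. Every $s$-bit or $s$-buffer scheduler has ratio
$$\Omega\Big(\frac1{\alpha_0}\log\Big(1+\frac{\alpha_0n}{s}\Big)\Big),$$
even on identical machines whose capacity changes once, and with sizes at most $n^3$.

*Proof.* Suppose that the ratio is $R\le\kappa V/280$. Call $k$ *good* if the run on $I_k$ succeeds and the event of Lemma 2 holds. Each $k$ is good with probability at least $0.85$, so some outcome has at least $1.7V$ good values. Fix such an outcome.

For good $k$, Lemma 1 shows that at most $7Rn_kD/t^*\le n_k/10$ jobs of $I_k$ complete after $t^*$. Thus long jobs of phase $k$ with volume at least $0.8mD$ have prompt records and complete by $t^*$. By (P1), all these records occur in the feasible output for the largest good $k$. Their volume is at least $1.36VmD$, which contradicts (3). Hence $R>\kappa V/280$.

Let $C_0=19200\cdot12\cdot4^{12}$. If $\alpha_0n/s\ge C_0$, the largest admissible $V$ is $\Omega(\log(\alpha_0n/s))$, and the theorem follows.

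Otherwise it suffices to prove $R=\Omega(n/s)$. This is trivial if $n/s<C_0$. If $n/s\ge C_0$, use the construction with $V=12$ and with slow capacity $C_0s/n\in(\alpha_0,1]$. ∎

### 2.2. A Matching Algorithm

Assume $s\ge2m$ and $n\ge2\kappa s$, and put $\lambda=\log(\alpha_0n/s)\ge1$. The algorithm keeps the $s$ largest jobs read so far. When it holds $s+1$ jobs, it *releases* a smallest one.

Each machine has an allocated initial segment of its work axis. To *append* an item is to place it at the end of that segment. To *open the block* $B(T)$ is to append an empty interval of length $\lfloor10\lambda\alpha_0T\rfloor$ on every machine. These $m$ intervals are the *parts* of the block, and each is filled from the left. By (1), the factor $\alpha_0$ ensures that the block delays later jobs by only $O(\lambda T)$.

**Algorithm for writing a schedule in one pass**

1. Set $T=1$, $Y=0$ and $L_1=\dots=L_m=0$. Open $B(1)$.
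2. For each released job $j$, of class $h$, do the following.
   - (a) Let $c_j$ be the number of jobs of class $h$ released so far, including $j$. Set $y_j=2^h(1+c_j/m)$ and add it to $Y$. Let $t_j=\min_iF_i(L_i+p_j)$.
   - (b) While $T<\max\{Y/s,t_j\}$, double $T$ and open $B(T)$.
   - (c) If $2^h\ge m\alpha_0^2T/s$, call $j$ *large*. Append it to a machine $M_i$ attaining $t_j$, and add $p_j$ to $L_i$.
   - (d) Otherwise call $j$ *small*. Let $d_j=\max\{y_j,sT/n\}$, and let $T_j$ be the least power of two with $2\alpha_0T_j\ge d_j$. Put $j$ in the least filled part of $B(T_j)$.
3. Append the buffered jobs, assigned and ordered as in their optimal schedule at full capacity.

After Step 2(b), if $c$ jobs of a class $h$ have been released, then
$$2^hc^2/(2m)\le Y\le sT.\tag{4}$$

**Lemma 4.** Throughout the algorithm, $Y\le4\sigma^*$ and $T\le8\sigma^*/s$.

*Proof.* The terms $2^h$ in $Y$ sum to at most $2\sum_jp_j\le2\sigma^*$. For a class $h$ with $c$ released jobs, the remaining terms sum to $2^hc(c+1)/(2m)$. These $c$ jobs contribute at least half of that amount to (2). Hence $Y\le4\sigma^*$.

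Consider the moment when $j$ is released, and let $t<t_j$. Then $\sum_iA_i(t)<\sum_iL_i+mp_j$. Look at the earlier large jobs together with the $s$ buffered jobs. Every buffered job is at least as large as every job released so far. So after any $s-m$ of these jobs are removed, volume at least $\sum_iL_i+mp_j$ remains.

Therefore every schedule has more than $s-m$ unfinished jobs at time $t$. This gives $t_j\le\sigma^*/(s-m)\le2\sigma^*/s$. The bound on $T$ follows from the doubling rule and $\sigma^*\ge n\ge s$. ∎

**Lemma 5.** In Step 2(d), the block $B(T_j)$ is already open and has room for $j$.

*Proof.* We have $d_j>1$, so $T_j\ge1$. Since $j$ is small, $2^h<\alpha_0T/2$. By (4),
$$2^hc_j/m\le\sqrt{2sT2^h/m}\le\sqrt2\,\alpha_0T.$$
Also $sT/n\le\alpha_0T/2$. Hence $d_j\le2\alpha_0T$ and $T_j\le T$, so the block is open.

Fix a block $B(T')$ and put $d=2\alpha_0T'$. A job $j$ of class $h$ sent to it has $y_j\le d$. It also has $sT/n\le d$ for the value of $T$ at its release. Thus
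$$p_j\le d,\qquad c_j\le md/2^h,\qquad 2^h<m\alpha_0^2T/s\le4^\lambda\,md/n.$$
All jobs with $2^h\le md/n$ have total volume at most $md$. At most $2\lambda+1$ other classes occur, and by the bound on $c_j$ each contributes volume at most $md$.

So the block receives volume at most $(2\lambda+2)md$. No part is then filled beyond $(2\lambda+3)d\le10\lambda\alpha_0T'$. Since sizes are integers, rounding the length down does no harm. ∎

We can now bound the cost and compare it with Theorem 3.

**Theorem 6.** Let $s\ge2m$ and $n\ge2s/\alpha_0$. The best ratio of an $s$-buffer scheduler is $\Theta(\alpha_0^{-1}\log(\alpha_0n/s))$. It is attained deterministically with $O(s+m\log(np_{\max}))$ words of $O(\log(np_{\max}))$ bits.

*Proof.* During Steps 1 and 2 we have $F_i(L_i)\le T$, and the open blocks have total length at most $20\lambda\alpha_0T$ on each machine. By (1), every allocated segment ends by time $21\lambda T$. In particular, $B(T')$ ends by time $21\lambda T'$. Let $T_f$ be the final value of $T$.

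By (4), the number of large jobs placed while $T$ has a given value is at most
$$\sum_{h:\,2^h\ge m\alpha_0^2T/s}\sqrt{2msT/2^h}\le5\kappa s.$$
Summing over the values of $T$, the large jobs cost at most $210\kappa\lambda sT_f$.

A small job has $T_j<\kappa d_j$. So the small jobs cost at most $21\kappa\lambda\sum_jd_j\le21\kappa\lambda(Y+sT_f)$.

By (1), the buffered jobs cost at most $21\lambda sT_f+\kappa\sigma^*$. By Lemma 4, the three amounts total $O(\kappa\lambda\sigma^*)$.

The algorithm stores the buffer, one counter per class, and $O(m)$ integers for each of $O(\log(np_{\max}))$ blocks. The lower bound is Theorem 3. ∎

The bound is also tight in bits over a wide range. Suppose that sizes are at most $n^3$ and that $Cm\log^2n\le b\le\alpha_0n/\log n$, for a suitable constant $C$. Taking $s=\Theta(b/\log n)$ shows that the best ratio of a $b$-bit scheduler is $\Theta(\alpha_0^{-1}\log(\alpha_0n/b))$.

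On one machine, Theorem 3 is tight for buffers even when $n<2\kappa s$. Simply append the released jobs, and finish with the buffer in SPT order. The $s$ buffered jobs complete exactly when they do in an optimal schedule, and every other job completes earlier than they do. The ratio is therefore at most $n/s$.

## 3. Tight Bounds for One-Pass Dispatchers

A dispatcher need not reserve room, because short jobs overtake long ones on each machine. It may, however, fill a fast period with jobs that are later pushed into a slow one.

### 3.1. The Lower Bound

Let $2\le m\le s$ and $n\ge8\kappa^2s$. We use $d$ groups of *early* machines, with the following parameters.

- If $m=2$, let $d=\mu=w_1=1$, and let $g$ be the largest power of two not exceeding $\sqrt\kappa$.
- If $m\ge3$, let $d=2$, and let $\mu$ be the largest power of two not exceeding $m/3$. Let $g$ be the largest power of two not exceeding $\min\{\kappa^{1/3},(\mu\kappa)^{1/4}\}$. Put $w_1=1$ and $w_2=\min\{\mu,g\}$.

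Put $\rho=g^d$. In both cases $m\le6\mu$, $\rho\le\kappa^{2/3}$, $\rho=\Omega(\min\{\sqrt{m\kappa},\kappa^{2/3}\})$, and
$$w_e\le g^{e-1},\qquad\kappa w_e\ge g^e\rho\qquad(1\le e\le d).\tag{5}$$
We will prove a lower bound of $\Omega(\rho)$, so we may assume $g\ge512$. Choose a multiple $s'\in[s,2s)$ of $\mu$. For $1\le k\le2d$ put $n_k=\rho s'g^k$, and let $D=n^3n_{2d}$.

The early group $E_e$ has $\mu/w_e$ machines, with capacity $1$ until time $w_eD$ and capacity $\alpha_0$ afterwards. Thus each early group can process volume $\mu D$ in its fast period. Another $\mu$ machines are *late*: they have capacity $\alpha_0$ until time $\rho D$ and capacity $1$ afterwards. Any remaining machine always has capacity $\alpha_0$.

Phase $k$ is a uniformly random arrangement of $n_k$ *light* jobs of size $q_k=\mu D/n_k$ and $n_k/\rho$ *heavy* jobs of size $\rho^2q_k$. The $2d$ phases have at most $4\rho^3s'\le n$ jobs in all, and the sizes are integers at most $n^5$.

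**Lemma 7.** For every $k\le2d$, $\sigma^*(I_k)\le27n_kD$.

*Proof.* For $e\le\min\{d,k\}$, spread the light jobs of phase $k-e+1$ evenly over $E_e$. They complete by time $w_eD$, so by (5) they cost at most $n_kD$ for each $e$.

Put the unit jobs first on one late machine, at cost at most $\kappa n^2\le D$. There remain at most $2n_k/\rho$ light jobs, from at most two phases, and at most $2n_k/\rho$ heavy jobs. Spread each size evenly over the late machines. Each late machine receives volume at most $n+2D+4\rho D\le5\rho D$ and finishes by time $6\rho D$. These jobs cost at most $24n_kD$. ∎

Let $\beta=1/30$, and suppose that an $s$-bit or $s$-buffer dispatcher has ratio at most $\beta^2\rho/27$. In a successful run on $I_k$, for every $t>0$,
$$\text{at most }\ \beta^2\rho n_kD/t\ \text{ jobs complete after time }t.\tag{6}$$
Let $a_{e,k}$ be the fraction of the light jobs of phase $k$ that are sent to $E_e$ by prompt records. The next two lemmas bound these fractions from below and from above.

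**Lemma 8.** For each $k$, with probability at least $9/10$, success on $I_k$ implies $\sum_ea_{e,k}\ge1-3\beta$.

*Proof.* Consider a successful run. By (5), $\alpha_0\rho\le1/g$. So by time $\rho D$ the machines outside the early groups process volume at most $6\mu D/g$. By (6), they receive at most a fraction $6/g+\beta^2\le\beta$ of the light jobs of phase $k$.

By time $\rho^2D$, the early machines process volume at most $2\mu D+2\mu\rho D/g\le(4/g)\rho\mu D$. The heavy jobs of phase $k$ have volume $\rho\mu D$. By (6), the early machines receive at most a fraction $4/g+\beta^2<\beta/2$ of them.

Let $U$ be the set of jobs of phase $k$ sent to early machines by delayed records. It remains to show that $|U|\le2\beta n_k$. For an $s$-buffer algorithm this follows from $|U|\le s$.

For an $s$-bit algorithm, (P2) gives at most $2^s$ candidates for $U$. A fixed candidate of size greater than $2\beta n_k$ covers at least a fraction $\beta$ of the phase. The Chernoff bound holds for sampling without replacement [15]. So this candidate contains less than a fraction $\beta/2$ of the heavy jobs with probability at most $\exp(-\beta n_k/(8\rho))\le\exp(-2s)$.

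Since $2^s\exp(-2s)\le1/10$ for $s\ge2$, with probability at least $9/10$ this happens for no such candidate. In that event, success forces $|U|\le2\beta n_k$. ∎

**Lemma 9.** If $e\le d$, $e<k\le2d$ and the run on $I_k$ succeeds, then $\sum_{l=k-e}^ka_{e,l}\le1+2\beta$.

*Proof.* By (P1), this run sends light jobs of phases $k-e,\dots,k$ with volume at least $\mu D\sum_{l=k-e}^k a_{e,l}$ to $E_e$. By time $t=\beta\kappa w_eD$, that group processes volume at most $(1+\beta)\mu D$.

By (5) and (6), at most $\beta n_k/g^e=\beta n_{k-e}$ jobs complete after $t$. The light jobs under consideration have size at most $q_{k-e}$. So those completing after $t$ have volume at most $\beta\mu D$. ∎

The two lemmas are incompatible, which gives the following theorem.

**Theorem 10.** Let $2\le m\le s$ and $n\ge8s/\alpha_0^2$. Every $s$-bit or $s$-buffer dispatcher has ratio
$$\Omega\big(\min\{\sqrt{m/\alpha_0},\ \alpha_0^{-2/3}\}\big),$$
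even if each capacity changes at most once and sizes are at most $n^5$.

*Proof.* Suppose that the ratio is at most $\beta^2\rho/27$. With probability at least $1-4d/10>0$, all $2d$ runs succeed and all events of Lemma 8 hold. Then $z_k=\sum_ea_{e,k}\ge0.9$ for every $k$.

If $d=1$, Lemma 9 gives $z_1+z_2\le16/15$, a contradiction. If $d=2$, add the five inequalities of Lemma 9, namely those with $e=1$, $k=2,3,4$ and those with $e=2$, $k=3,4$. The result is
$$z_1+2z_2+2z_3+z_4\le16/3.$$
The left side is at least $5.4$, again a contradiction. ∎

### 3.2. A Matching Algorithm

Let $m\ge2$, and let $r=2^u$ be the least power of two with $r^2\ge m\kappa$. The algorithm buffers the $r^2\le4m\kappa$ largest jobs and releases the others as in Section 2.2. Let $x_i(h)$ be the volume of released jobs of class at most $h$ sent to $M_i$ so far.

When the algorithm places a job, it counts jobs up to about $r$ times larger as if they ran first. It ignores jobs that are larger still.

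**Algorithm for dispatching in one pass**

1. Send each released job, of class $h$, to a machine minimizing $F_i(x_i(h+u))$.
2. At the end of the stream, try all assignments of the buffered jobs. Choose one that minimizes their total completion time when they run in SPT order behind the released jobs.

If no job is released, the result is optimal. Assume otherwise, and let $v$ be the released volume. By (2),
$$v\le\frac{m\sigma^*}{r^2},\qquad\sum_{l>r}p_{(l)}\le\frac{m\sigma^*}{r},\qquad p_{(r)}\le\frac{2m\sigma^*}{r^2}.\tag{7}$$

**Lemma 11.** The released jobs have total completion time at most $(24r+9)\sigma^*$.

*Proof.* Unless stated otherwise, $x_i(h)$ denotes the final value. Let $v_h=\sum_ix_i(h)$, and define $\tau_h$ by $\sum_iA_i(\tau_h)=v_h$. Put
$$G_i(x)=\int_0^xF_i=\int_0^\infty(x-A_i(t))^+dt,\qquad G(z)=\int_0^\infty\Big(z-\sum_iA_i(t)\Big)^+dt.$$
Then $\sum_iG_i(A_i(\tau_h))=G(v_h)$ and $G(z)\ge z^2/(2m)$.

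We first relate $G$ to the optimum. In any schedule, the released jobs of class at most $h$ that are unfinished at time $t$ have volume at least $v_h-\sum_iA_i(t)$. Integrating over $t$ shows that $\sum p_jC_j\ge G(v_h)$ for these jobs. Multiply by $2^{-h}$ and sum over all integers $h$. Each $C_j$ receives a coefficient of at most $2$, so
$$\sum_h2^{-h}G(v_h)\le2\sigma^*.\tag{8}$$

Since capacities are at least $\alpha_0$, we have $G_i(x)\ge F_i(x)^2/(2\kappa)$. With (1), this gives
$$G_i(x+y)\le G_i(x)+F_i(x)y+\tfrac12\kappa y^2\le2G_i(x)+\kappa y^2.\tag{9}$$

Now suppose that $M_i$ receives a released job of class $h$. We claim that
$$x_i(h)\le A_i(\tau_{h+u})+2^h+x_i(h-u).\tag{10}$$
Let $j$ be the last released job sent to $M_i$ whose class $h'$ lies in $(h-u,h]$. Just before $j$ was sent, the values $x_{i'}(h'+u)$ summed to at most $v_{h+u}$. So some machine had $F_{i'}(x_{i'}(h'+u))\le\tau_{h+u}$, and by Step 1 so did $M_i$.

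Since $h\le h'+u$, the value of $x_i(h)$ at that moment was at most $A_i(\tau_{h+u})$. Afterwards it grew only by $p_j\le2^h$ and by jobs of class at most $h-u$. This proves (10).

By (1), a job occupying $[x,x+p_j)$ on $M_i$ has $C_j\le p_j^{-1}\int_x^{x+p_j}F_i+\kappa p_j$. Under SPT, the released jobs of class $h$ on $M_i$ lie in $[0,x_i(h)]$. Hence the released jobs cost at most
$$\kappa v+\sum_{(i,h)}2^{1-h}G_i(x_i(h)),$$
where the sum is over the pairs such that $M_i$ has a released job of class $h$. By (9) and (10),
$$G_i(x_i(h))\le2G_i(A_i(\tau_{h+u}))+2\kappa4^h+2\kappa x_i(h-u)^2.$$
The middle term contributes $4\kappa2^h\le8\kappa p_j$, where $j$ is any job of that pair. Using (7) and (8), the cost is at most
$$4\sum_h2^{-h}G(v_{h+u})+4\kappa\sum_h2^{-h}v_{h-u}^2+9\kappa v\le\Big(8r+\frac{16m\kappa}{r}+9\Big)\sigma^*.$$
Finally, $m\kappa\le r^2$. ∎

**Lemma 12.** The buffered jobs have total completion time at most $(4r+2)\sigma^*$.

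*Proof.* It suffices to exhibit one assignment with this cost. Call the $r$ largest jobs *top* jobs. Number the other jobs $1,2,\dots$ by nondecreasing size, with the released jobs first. Take an optimal schedule without idle time in which each machine runs its jobs in SPT order, with top jobs last. Let $L_i^*$ be the volume of its non-top jobs on $M_i$.

Start from the loads of the released jobs, and append the buffered non-top jobs in order. When job $k$ is considered, the loads sum to $p_1+\dots+p_{k-1}<\sum_iL_i^*$. Among the machines with load below $L_i^*$, choose one that becomes free earliest, say at time $t$.

Every machine then has load at least $\min\{A_i(t),L_i^*\}$. So by time $t$ the optimal schedule completes non-top volume at most
$$\sum_i\min\{A_i(t),L_i^*\}\le p_1+\dots+p_{k-1}.$$
It therefore completes fewer than $k$ non-top jobs by then. Thus job $k$ starts no later than the $k$-th non-top completion of the optimal schedule. By (1) and (7), the buffered non-top jobs cost at most $\sigma^*+\kappa m\sigma^*/r\le(1+r)\sigma^*$.

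The load of $M_i$ is now at most $L_i^*+v+p_{(r)}$. Append the top jobs as in the optimal schedule. By (1) and (7), they cost at most $\sigma^*+r\kappa(v+p_{(r)})\le(1+3r)\sigma^*$. ∎

Lemmas 11 and 12, together with Theorem 10, give our last result.

**Theorem 13.** For $m\ge2$ there is a deterministic dispatcher with ratio $O(\sqrt{m/\alpha_0})$. It buffers at most $4m/\alpha_0$ jobs and stores $O(m/\alpha_0+m\log p_{\max})$ words. If $m\le\alpha_0^{-1/3}$, $s\ge4m/\alpha_0$ and $n\ge8s/\alpha_0^2$, the best ratio of an $s$-buffer dispatcher is $\Theta(\sqrt{m/\alpha_0})$.

## 4. Conclusions

The second pass in the scheme of Fu, Huo and Zhao cannot be removed. For fixed $m$ and $\alpha_0$, a one-pass scheduler with $o(n)$ bits has unbounded ratio. For fixed $m\ge2$ and long streams, a one-pass dispatcher must still lose a factor of order $\alpha_0^{-1/2}$, and it need not lose more.

Two parameter ranges remain unsettled. For $m>\alpha_0^{-1/3}$, we have shown only that the best dispatching ratio lies between $\Omega(\alpha_0^{-2/3})$ and $O(\sqrt{m/\alpha_0})$. For $m\ge2$ and $n<2s/\alpha_0$, we have not matched the $\Omega(n/s)$ lower bound for schedulers. In addition, the last step of our dispatcher takes time exponential in the buffer size, and we have not tried to make it efficient.

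## References

[1] K. R. Baker, H. L. W. Nuttle, Sequencing independent jobs with a single resource, Naval Research Logistics Quarterly 27 (1980).

[2] N. G. Hall, J. Y.-T. Leung, C.-L. Li, Multitasking via alternate and shared processing: algorithms and complexity, Discrete Applied Mathematics 208 (2016).

[3] B. Fu, Y. Huo, H. Zhao, Streaming approximation scheme for minimizing total completion time on parallel machines subject to varying processing capacity, arXiv:2204.01976.

[4] R. W. Conway, W. L. Maxwell, L. W. Miller, Theory of Scheduling, Addison-Wesley, 1967.

[5] G. Cormode, P. Veselý, Streaming algorithms for bin packing and vector scheduling, arXiv:1905.04897.

[6] B. Fu, Y. Huo, H. Zhao, Streaming algorithms for multitasking scheduling with shared processing, arXiv:2204.01970.

[7] C. Demetrescu, I. Finocchi, A. Ribichini, Trading off space for passes in graph streaming problems, ACM Transactions on Algorithms 6 (2009).

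[8] A. Fiat, G. J. Woeginger, On-line scheduling on a single machine: minimizing the total completion time, Acta Informatica 36 (1999).

[9] V. Gupta, B. Moseley, M. Uetz, Q. Xie, Greed works: online algorithms for unrelated machine stochastic scheduling, Mathematics of Operations Research 45 (2020).

[10] H. Kellerer, V. Kotov, M. G. Speranza, Z. Tuza, Semi on-line algorithms for the partition problem, Operations Research Letters 21 (1997).

[11] M. Englert, D. Özmen, M. Westermann, The power of reordering for online minimum makespan scheduling, SIAM Journal on Computing 43 (2014).

[12] N. Avrahami, Y. Azar, Minimizing total flow time and total completion time with immediate dispatching, Algorithmica 47 (2007).

[13] N. Megow, J. Verschae, Dual techniques for scheduling on a machine with varying speed, arXiv:1211.6216.

[14] W. L. Eastman, S. Even, I. M. Isaacs, Bounds for the optimal scheduling of n jobs on m processors, Management Science 11 (1964).

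[15] W. Hoeffding, Probability inequalities for sums of bounded random variables, Journal of the American Statistical Association 58 (1963).
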